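# LIMITS OF ORTHOGONAL SERIES ALGORITHMS FOR HAMMERSTEIN SYSTEMS AT ZEROS OF THE INPUT DENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quotient orthogonal series algorithm is examined at a zero of order $\gamma$ of the input density. The input lies in a finite interval, the noise is white Gaussian, the truncation obeys the growth condition of Greblicki and Śliwiński, and rates are worst-case over the position of the zero. If $\gamma<1$ and the zero may be asymmetric, no complete orthonormal system improves on the Haar rate $n^{-1/(3+\gamma)}$, even for a linear characteristic. If $\gamma>1$, a system built for given $\gamma$ and smoothness $s$ attains the minimax rate $n^{-s/(2s+1+\gamma)}$. If $\gamma=1$ and $s\ge3$, no system attains it.

**Key Words.** Hammerstein system, non-parametric identification, orthogonal series, degenerate design, lower bound.

## 1. INTRODUCTION

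This work concerns recovering the nonlinear characteristic of a Hammerstein system with orthogonal series. Algorithms built on particular series have been studied by Greblicki [4], Pawlak [9], and Pawlak and Hasiewicz [10]; see also the monograph [5]. Greblicki and Śliwiński [6] treated them together. Their theorem applies to an arbitrary complete orthonormal system under a growth condition. It gives consistency wherever the relevant expansions converge and the input density is positive.

Positivity is not required by the estimation problem itself. Regression near a zero of the design density has been examined by Hall *et al.* [7], Gaïffas [3], and Antoniadis *et al.* [1]. At a zero of order $\gamma$, the minimax rate for a function with $s$ derivatives is $n^{-s/(2s+1+\gamma)}$, see [3]. It is also known that the bias of the usual kernel quotient depends on the design, see Fan [2]. Those results concern either all estimates or specific ones. They do not tell us how much can be gained from the free choice of the orthonormal system allowed in [6].

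We show that the answer changes at $\gamma=1$. On a finite interval, under the growth condition of [6] and in the worst case over the position of the zero, the following holds.

- For $0\le\gamma<1$, with asymmetric zeros allowed, the best rate over all complete systems is exactly $n^{-1/(3+\gamma)}$, whatever $s\ge1$. The value $\gamma=0$ stands for a jump of the density.
- For symmetric zeros with $0<\gamma<1$, no system improves on $n^{-2/(5+\gamma)}$. For $\gamma=1$, none improves on $(n\log n)^{-1/3}$.
- For $\gamma>1$, a uniformly bounded complete system, depending on $\gamma$ and $s$, attains the minimax rate.

A suitable kernel quotient attains the minimax rate for every $\gamma$, so the loss is caused by orthogonality. To our knowledge, no such bound, valid for all complete systems, was known. The proof combines the reproducing property of the series kernel with the classical conditional definiteness of $|t|^a$, see Schoenberg [11] and Micchelli [8].

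## 2. THE IDENTIFIED SYSTEM

The inputs $U_i$, $i\in\mathbb Z$, are independent and have a density $f$ on $[0,1]$. The output is
$$Y_i=\sum_{j\ge1}\lambda_j\,m(U_{i-j})+Z_i,\qquad \sum_j|\lambda_j|<\infty,\quad \lambda_1\ne0 .$$
Every stable state-space subsystem of [6] with $c^Tb\neq0$ has this form. The $Z_i$ are independent $N(0,\sigma^2)$ variables with $\sigma>0$, independent of the input. The dynamics and $\sigma$ are fixed throughout. From the pairs $(U_i,Y_{i+1})$, $i=1,\dots,n$, we estimate
$$\mu(u)=\lambda_1m(u)+\sum_{j\ge2}\lambda_j\,\mathrm Em(U_0).$$

Let $\gamma\ge0$, let $s\ge1$ be an integer, and fix $L\ge3(1+\gamma)2^\gamma$. The class $\mathcal C(\gamma,s)$ consists of the triples $(u,f,m)$ in which $u\in[0,1]$ and
$$f(v)=|v-u|^\gamma w_\pm(v)\quad\text{for }\pm(v-u)>0 .$$
Here $w_\pm\ge1/L$, and $m,w_+,w_-$ are bounded by $L$ on $[0,1]$ together with their first $s$ derivatives.

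An estimate $\hat\mu$ *attains the rate* $\epsilon_n$ on this class if
$$\lim_{x\to\infty}\limsup_{n\to\infty}\ \sup_{(u,f,m)\in\mathcal C(\gamma,s)}\mathrm P\{|\hat\mu(u)-\mu(u)|>x\epsilon_n\}=0 .$$

## 3. BASIC ALGORITHM

Let $\varphi_0,\varphi_1,\dots$ be a complete orthonormal system of real bounded functions on $[0,1]$. Put
$$\Phi_q(u,v)=\sum_{k=0}^q\varphi_k(u)\varphi_k(v),\qquad \Lambda_q=\sup_v\Phi_q(v,v).$$
The algorithm of [6] is
$$\hat\mu(u)=\frac{\sum_{i=1}^nY_{i+1}\Phi_{q(n)}(u,U_i)}{\sum_{i=1}^n\Phi_{q(n)}(u,U_i)},\tag{1}$$
where $q(n)$ is non-random and does not depend on $u$. A zero denominator counts as an infinite error. We call the algorithm *admissible* if
$$q(n)\to\infty\quad\text{and}\quad\Lambda^2_{q(n)}/n\to0 .\tag{2}$$

In [6] it is assumed either that $\sup|\varphi_k|=O(2^{k/2})$ and $2^{2q(n)}/n\to0$, or that $\sup|\varphi_k|=O(k^\delta)$ and $q^{4\delta+2}(n)/n\to0$. With $q(n)\to\infty$, each assumption implies (2). The admissible algorithms exhibited in Section 5 satisfy the second one with $\delta=0$.

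For a bounded function $K$, let $\hat\mu_K$ denote the quotient (1) with $K(U_i)$ in place of $\Phi_{q(n)}(u,U_i)$. Define
$$D_K=\int Kf,\qquad B_K=\int K\,(m-m(u))f,\qquad V_K=\int K^2f,$$
$$R_K=\frac{|B_K|+\sqrt{V_K/n}}{|D_K|},$$
with $R_K=\infty$ if $D_K=0$. The next lemma, proved in Appendix B, says that $R_K$ is the size of the error.

**Lemma 1** *Let $|m|\le L$. The constants below depend only on the dynamics, $\sigma$, $L$ and, in (b), on $\rho$.*

*(a) If $R_K<\infty$, then for every $x>0$,*
$$\mathrm P\{|\hat\mu_K-\mu(u)|>xR_K\}\le C(x^{-2}+R_K^2).$$

*(b) For every $\rho\in(0,1)$ there are $c,c'>0$ such that $0<\sup K^2\le c'nV_K$ implies*
$$\mathrm P\{|\hat\mu_K-\mu(u)|\ge c\min(1,R_K)\}\ge\rho .$$

**Remark 1** The hypothesis $f(u)>0$ cannot simply be deleted from the theorem of [6]. Take the trigonometric kernel $K(v)=\sin((2N+1)\pi(v-u))/\sin(\pi(v-u))$ with $N\ge1$, and $f(v)=2\sin^2(\pi(v-u))$. Then $D_K=0$, $V_K=1$ and $\sup|K|=2N+1$. By Lemma 1(b), the algorithm is inconsistent at $u$ for every bounded $m$ whenever $N^2/n\to0$.

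## 4. LOWER BOUND FOR THE BASIC ALGORITHM

We treat two situations together and index them by $\nu\in\{1,2\}$. Each has two *test cases* for every $u$. In a test case the density is
$$f(v)=p(v-u)\Big/\int_0^1p(z-u)\,dz .$$

- **Asymmetric zero:** $\nu=1$ and $0\le\gamma<1$. Here $m(v)=v$, and $p(t)$ is one of the two functions $(2\pm\operatorname{sgn}t)|t|^\gamma$.
- **Symmetric zero:** $\nu=2$ and $0<\gamma\le1$. Here $p(t)=|t|^\gamma$, and $m(v)$ is $v$ or $v^2$.

The normalizing integral lies in $[1/4,3]$. Hence the test cases belong to $\mathcal C(\gamma,s)$ for every $s$.

Fix $q$ and write $\Phi=\Phi_q$ and $\Lambda=\Lambda_q$. Put $a=\gamma+\nu$, so that $2\nu-2<a<2\nu$. Let $l_n=1$ if $\gamma<1$, and $l_n=\log n$ if $\gamma=1$. In this section $C$ depends only on $\gamma$, and $\|\cdot\|$ is the norm of $L^2[0,1]$. For a function $\psi$ of the variable $t$, write
$$\langle\psi\rangle(u)=\int_0^1\Phi(u,v)\psi(v-u)\,dv,\qquad W(u)=\int_0^1\Phi^2(u,v)|v-u|^\gamma dv .$$

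We first show that the kernel cannot concentrate too near the diagonal. We have $\int\Phi^2(u,v)dv=\Phi(u,u)$ and $\Phi^2(u,v)\le\Lambda\Phi(u,u)$. The set $|v-u|<1/(4\Lambda)$ therefore carries at most half of that integral. Hence $\Phi(u,u)\le8\Lambda^\gamma W(u)$, and
$$\int\Phi^2(u,v)\left(|v-u|^\gamma+\Lambda^{-\gamma}\right)dv\le9W(u).$$
For $n\ge3$, $\Lambda\le n$ and $0<h\le1$, we also have
$$\int_{-2h}^{2h}\frac{dt}{|t|^\gamma+\Lambda^{-\gamma}}\le Ch^{1-\gamma}l_n .$$
The Cauchy–Schwarz inequality now yields

**Lemma 2** *If $n\ge3$, $\Lambda\le n$ and $0<h\le1$, then for every $u$,*
$$\sup_v\Phi^2(u,v)\le8\Lambda^{1+\gamma}W(u),\tag{3}$$
$$\int_{|v-u|\le2h}|\Phi(u,v)|\,dv\le C\left(W(u)h^{1-\gamma}l_n\right)^{1/2}.\tag{4}$$

Next we introduce a quantity that measures how far $\Phi(u,\cdot)$ is from a multiple of the point mass at $u$. Let $e_1(x)=e^{ix}-1$ and $e_2(x)=e^{ix}-1-ix$. Define $S\ge0$ by
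$$S^2(u)=\int_{\mathbb R}\left|\int_0^1\Phi(u,v)\,e_\nu(\xi(v-u))\,dv\right|^2\frac{d\xi}{|\xi|^{1+a}} .$$
For $|t|\le1$ we have $|e_\nu(\xi t)|\le2\min(|\xi|^\nu,|\xi|^{\nu-1})$. Since $2\nu-2<a<2\nu$, the function $S$ is bounded and Fubini's theorem applies. Thus
$$S^2(u)=\iint\Phi(u,v)\Phi(u,z)\,\Gamma(v-u,z-u)\,dv\,dz,\tag{5}$$
where
$$\Gamma(x,y)=\int_{\mathbb R}\operatorname{Re}\left[e_\nu(\xi x)\overline{e_\nu(\xi y)}\right]\frac{d\xi}{|\xi|^{1+a}} .$$

Let $g_1(x)=1-\cos x$ and $g_2(x)=\cos x-1+x^2/2$. Direct multiplication gives
$$\operatorname{Re}\left[e_1(x)\overline{e_1(y)}\right]=g_1(x)+g_1(y)-g_1(x-y),$$
$$\operatorname{Re}\left[e_2(x)\overline{e_2(y)}\right]=g_2(x-y)-g_2(x)-g_2(y)+yg_2'(x)+xg_2'(y).$$
By scaling, $\int g_\nu(\xi x)|\xi|^{-1-a}d\xi=\kappa|x|^a$ with $\kappa=\kappa(a)\in(0,\infty)$. For $\nu=2$ this formula may be differentiated in $x$. Therefore
$$\frac{\Gamma(x,y)}\kappa=\begin{cases}|x|^a+|y|^a-|x-y|^a,&\nu=1,\\[2pt] |x-y|^a-|x|^a-|y|^a+a\,xy\left(|x|^\gamma+|y|^\gamma\right),&\nu=2.\end{cases}$$

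Insert this in (5). Every term factorizes except the one containing $|v-z|^a$. For that term we use orthonormality in the form $\int\Phi(u,v)\Phi(u,z)du=\Phi(v,z)$:
$$\iiint\Phi(u,v)\Phi(u,z)|v-z|^a\,dv\,dz\,du=\iint\Phi(v,z)|v-z|^a\,dv\,dz=\int_0^1\langle|t|^a\rangle .$$
We have obtained the identity on which the lower bound rests.

**Lemma 3** *For $\nu=1$ and $\nu=2$, respectively,*
$$\|S\|^2=\kappa\int_0^1\langle|t|^a\rangle\,\bigl(2\langle1\rangle-1\bigr),$$
$$\|S\|^2=\kappa\int_0^1\Bigl[\langle|t|^a\rangle\bigl(1-2\langle1\rangle\bigr)+2a\,\langle t\rangle\,\langle t|t|^\gamma\rangle\Bigr].$$

The moments $\langle|t|^a\rangle$ and $\langle t|t|^\gamma\rangle$ are the bias terms of the test cases. Small bias thus forces small $S$. We now show that $S$, in turn, controls the moments of lower order.

Let $\psi$ be smooth, with compact support not containing $0$. Write $\psi(t)=\int\hat\psi(\xi)e^{i\xi t}d\xi$. Since $\psi(0)=\psi'(0)=0$, for every $b>0$ we have
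$$\psi(t/b)=\int b\,\hat\psi(b\xi)\,e_\nu(\xi t)\,d\xi .$$
By the Cauchy–Schwarz inequality,
$$|\langle\psi(t/b)\rangle|\le S\,b^{-a/2}\left(\int|\hat\psi(\xi)|^2|\xi|^{1+a}d\xi\right)^{1/2}.\tag{6}$$

Fix a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Let $p$ be positively homogeneous of degree $d$, where $0\le d<a/2$. With $\psi(t)=p(t)(\chi(t/2)-\chi(t))$,
$$p(t)=p(t)\chi(t/h)+\sum_{i\ge0}(2^ih)^d\,\psi\!\left(\frac t{2^ih}\right).$$
Apply (6) to each term of the sum. The resulting geometric series converges because $d<a/2$. Since $\gamma<\nu$, the choice $d=\gamma$ is allowed, and we get

**Lemma 4** *Let $p$ be the function of a test case and $d=\gamma$, or let $p=1$ and $d=0$. Then for all $u$ and all $h>0$,*
$$|\langle p\rangle(u)|\le\int_{|v-u|\le2h}|\Phi(u,v)|\,p(v-u)\,dv+CS(u)h^{d-a/2}.$$

The three lemmas combine as follows.

**Lemma 5** *There is $\varepsilon>0$, depending only on $\gamma$, with the following property. Let $n\ge3$, $\Lambda\le n$, $\|\langle1\rangle\|\ge1/2$, and*
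$$h=(nl_n)^{-1/(2\nu+1+\gamma)} .$$
*Then, for all $u$ in a set of positive measure, the weight $K=\Phi(u,\cdot)$ has $R_K>\varepsilon h^\nu$ in at least one of the two test cases.*

**Proof.** Suppose that $R_K\le\varepsilon h^\nu$ in both test cases for almost every $u$, where $\varepsilon\le1$. Let $D(u)$ be the larger of the two values of $|\langle p\rangle(u)|$. The inequalities below hold almost everywhere.

The variance part of $R_K$ gives
$$W\le C\varepsilon^2nh^{2\nu}D^2=C\varepsilon^2h^{-1-\gamma}l_n^{-1}D^2 .\tag{7}$$

For $\nu=1$, the bias part gives
$$\left|2\langle t|t|^\gamma\rangle\pm\langle|t|^a\rangle\right|\le\varepsilon h^\nu D .$$
For $\nu=2$, it gives the same bound for $|\langle t|t|^\gamma\rangle|$ and for $|\langle|t|^a\rangle+2u\langle t|t|^\gamma\rangle|$. In both situations,
$$|\langle|t|^a\rangle|+|\langle t|t|^\gamma\rangle|\le C\varepsilon h^\nu D .\tag{8}$$

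By Lemma 4, the Cauchy–Schwarz inequality and (7),
$$D\le C(Wh^{1+\gamma})^{1/2}+CSh^{\gamma-a/2}\le C\varepsilon D+CSh^{\gamma-a/2}.$$
For small $\varepsilon$ it follows that
$$D\le CSh^{\gamma-a/2}.\tag{9}$$
Lemma 4 with $p=1$, together with (4), (7) and (9), gives
$$|\langle1\rangle|\le C\varepsilon h^{-\gamma}D+CSh^{-a/2}\le CSh^{-a/2}.\tag{10}$$

The function $\langle1\rangle$ is the partial expansion of the constant $1$, so $\|\langle1\rangle\|\le1$ by Bessel's inequality. Likewise $\langle t\rangle(u)=\int\Phi(u,v)v\,dv-u\langle1\rangle(u)$ has norm at most $2$. Lemma 3, (8) and (9) therefore give
$$\|S\|^2\le C\varepsilon h^\nu\|D\|\le C\varepsilon h^{a/2}\|S\| .$$
Hence $\|S\|\le C\varepsilon h^{a/2}$. By (10), $1/2\le\|\langle1\rangle\|\le C\varepsilon$, which is false for small $\varepsilon$. ■

Our main result follows.

**Theorem 1** *Let $\{\varphi_k\}$ be any complete orthonormal system of real bounded functions on $[0,1]$, and let $0\le\gamma\le1$. Assume that*
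$$q(n)\to\infty\quad\text{and}\quad\Lambda_{q(n)}^{1+\gamma}/n\to0,\tag{11}$$
*which holds for every admissible algorithm. For each $\rho\in(0,1)$ there is $c>0$, depending only on $\gamma$, $\rho$, $\sigma$ and the dynamics, such that the following holds for all sufficiently large $n$.*

*(a) If $0\le\gamma<1$, there are a point $u$ and a density $f(v)\propto(2\pm\operatorname{sgn}(v-u))|v-u|^\gamma$ such that, for $m(v)=v$,*
$$\mathrm P\left\{|\hat\mu(u)-\mu(u)|\ge c\,n^{-1/(3+\gamma)}\right\}\ge\rho .$$

*(b) If $0<\gamma\le1$, there is a point $u$ such that, for $f(v)\propto|v-u|^\gamma$ and one of the characteristics $v$, $v^2$,*
$$\mathrm P\left\{|\hat\mu(u)-\mu(u)|\ge c\,(nl_n)^{-2/(5+\gamma)}\right\}\ge\rho .$$

*In each case $u$ can be taken anywhere in a set of positive measure, which may depend on $n$.*

**Proof.** By completeness, $\|\langle1\rangle\|\to1$. Hence Lemma 5 applies for large $n$. Take a point $u$ and a test case that it provides.

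If $\Phi(u,\cdot)$ vanishes identically, so does the denominator of (1). Otherwise, (3) and $V_K\ge W(u)/3$ give
$$0<\sup K^2\le24\Lambda_{q(n)}^{1+\gamma}V_K .$$
By (11), the right-hand side is at most $c'nV_K$ for large $n$. Since $|m|\le1$ in all test cases, Lemma 1(b) completes the proof. ■

## 5. PARTICULAR ALGORITHMS

Condition (11) reads $q^{1+\gamma}(n)/n\to0$ for the trigonometric series. For the Legendre series $\Lambda_q=(q+1)^2$, so it reads $q^{2+2\gamma}(n)/n\to0$. For periodized Daubechies wavelets of any order, cut at level $j(n)$, it reads $2^{(1+\gamma)j(n)}/n\to0$.

We now turn to upper bounds. From here on, constants may also depend on $s$, $L$ and the parameters of the algorithm. They are uniform over $\mathcal C(\gamma,s)$.

**Haar series.** Let $I$ be the dyadic cell of length $h=2^{-j}$ containing $u$. For $q=2^j-1$, the Haar and the Walsh series both give the quotient with $K=1_I$. Then $D_K=V_K\ge ch^{1+\gamma}$ and $|B_K|\le LhD_K$. Thus
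$$R_K\le Lh+C(nh^{1+\gamma})^{-1/2}.$$
The choice $h\asymp n^{-1/(3+\gamma)}$ is admissible. Lemma 1(a) and Theorem 1(a) give

**Corollary 1** *Let $0\le\gamma<1$ and $s\ge1$. The Haar algorithm attains the rate $n^{-1/(3+\gamma)}$ on $\mathcal C(\gamma,s)$. No admissible algorithm attains a rate $o(n^{-1/(3+\gamma)})$.*

**Kernel algorithm.** For comparison we use the standard device of a one-sided kernel with vanishing moments. Let $G$ vanish outside $[0,1]$ and equal $t(1-t)Q(t)$ on $[0,1]$. Choose the polynomial $Q$, of degree below $s$, so that
$$\int_0^1G(t)t^\gamma dt=1,\qquad\int_0^1G(t)t^{\gamma+i}dt=0\quad(1\le i<s).$$
This linear system has a positive definite Gram matrix, so $Q$ exists. The function $G$ is Lipschitz.

For $0<H\le1/4$ put
$$K_H(u,v)=\frac1H\,G\!\left(\pm\frac{v-u}H\right),$$
with the sign $+$ for $u<1/2$ and $-$ otherwise. Expand $w_\pm$ and $(m-m(u))w_\pm$ at $u$. For $K=K_H(u,\cdot)$ this gives, as $H\to0$,
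$$D_K=H^\gamma(w_\pm(u)+o(1)),\qquad B_K=O(H^{\gamma+s}),\qquad V_K=O(H^{\gamma-1}).\tag{12}$$
Take $H\asymp n^{-1/(2s+1+\gamma)}$. By Lemma 1(a), the kernel quotient attains the rate $n^{-s/(2s+1+\gamma)}$ for every $\gamma\ge0$. No estimate attains a faster one, see Appendix B.

**Rotated Walsh series.** Appendix A constructs a system whose kernel $\Phi_q(u,\cdot)$, outside one short cell, is a small multiple of a weight satisfying (12). With high probability no input falls in that cell. The small factor then cancels in (1).

**Theorem 2** *Let $\gamma>0$, $s\ge1$, and*
$$\theta>\max\left\{\frac1{1+\gamma},\ \frac s{2s+1+\gamma}\right\}.$$
*There are a complete orthonormal system on $[0,1]$ with $|\varphi_k|\le2$ for all $k$, and a sequence $q(n)\asymp n^\theta$, for which (1) attains the rate $n^{-s/(2s+1+\gamma)}$ on $\mathcal C(\gamma,s)$. The system depends on $\gamma$, $s$ and $\theta$, but not on $n$ or $u$.*

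For this system $\Lambda_q\le4(q+1)$. If $\gamma>1$, we may take $\theta<1/2$, and the algorithm is admissible. If $0<\gamma\le1$, we may take any $\theta>1/(1+\gamma)$, so the exponent $1+\gamma$ in (11) cannot be lowered. The two theorems together give

**Corollary 2** *Let $\gamma\ge0$ and $s\ge3$. Some admissible orthogonal series algorithm attains the minimax rate on $\mathcal C(\gamma,s)$ if and only if $\gamma>1$.*

## CONCLUSIONS

On a finite interval and under the growth condition of [6], the value of choosing the orthonormal system freely depends on the order of the zero. For asymmetric zeros of order below one, it brings no gain over the Haar rate. For $\gamma=1/2$, for example, the best worst-case series rate is $n^{-2/7}$, while the kernel rate approaches $n^{-1/2}$ as the smoothness grows. For orders above one, the minimax rate can be reached.

The system of Theorem 2 uses extremely small rotations and is not meant for computation. We do not claim that the rates in Theorem 1(b) are attained. Truncations that depend on the data or on $u$ are not covered.

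## APPENDIX

### A. ORTHOGONAL FUNCTIONS

Here we prove Theorem 2.

**Construction.** For $j\ge1$, divide $[0,1]$ into $2^j$ dyadic cells, closed on the left, the last one closed on both sides. We use the following notation:

- $u_j$ is the left end of the cell containing $u$;
- $\mathcal V_j$ is the space of functions constant on the cells, and $\Pi_j(u,v)$ is its projection kernel;
- $r_j$ equals $1$ on the left half and $-1$ on the right half of every cell.

The Walsh–Paley functions $\omega_k$ take the values $\pm1$ and form a complete orthonormal system. The first $2^j$ of them span $\mathcal V_j$.

Put
$$H_j=\tfrac14\,2^{-j/(\theta(2s+1+\gamma))}.$$
Since $\theta>s/(2s+1+\gamma)$, we have $2^{-j}=o(H_j^s)$. Define
$$\tilde K_j(u,v)=K_{H_j}(u_j,v_j),\qquad T_j(u,v)=r_j(u)\tilde K_j(u,v)-r_j(v)\tilde K_j(v,u).$$
The integral operator $T_j$ is antisymmetric, and its range lies in $\mathcal V_{j+1}$. Its norm is at most $\sup|T_j|\le C_02^j$, both on $L^2$ and on bounded Borel functions with the supremum norm.

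Let $\eta_j=\eta2^{-j^3}$, where $\eta>0$ is so small that $\sum_jC_02^j\eta_j\le\log2$. The products
$$\Omega_j=\lim_{N\to\infty}e^{\eta_NT_N}\cdots e^{\eta_{j+1}T_{j+1}}e^{\eta_jT_j}$$
converge in both operator norms and have norm at most $2$. On $L^2$ they are norm limits of orthogonal operators, and so are orthogonal. In both norms,
$$\|\Omega_j-I-\eta_jT_j\|\le C\Bigl(\eta_j^24^j+\sum_{i>j}\eta_i2^i\Bigr)\le C\eta_j2^{-2j^2}.\tag{13}$$
Set $\varphi_k=\Omega_1\omega_k$. This system is complete, orthonormal and bounded by $2$.

**The kernel.** For $i<j$, the operator $e^{\eta_iT_i}$ maps $\mathcal V_j$ orthogonally onto itself. The kernel of a finite orthonormal family does not change under an orthogonal recombination of its members. Hence
$$\Phi_{2^j-1}(u,v)=\sum_{k<2^j}(\Omega_j\omega_k)(u)\,(\Omega_j\omega_k)(v).$$

Averaging $T_j(u,v)$ in $v$ over cells keeps its first term and removes the second. Therefore
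$$\sum_{k<2^j}(T_j\omega_k)(u)\,\omega_k(v)=r_j(u)\tilde K_j(u,v).$$
By (13),
$$\Phi_{2^j-1}(u,v)=\Pi_j(u,v)+\eta_j\left[r_j(u)\tilde K_j(u,v)+r_j(v)\tilde K_j(v,u)+E_j(u,v)\right],\tag{14}$$
where $\sup|E_j|=O(2^{-j^2})$.

**The estimate.** Take $j=\lceil\theta\log_2n\rceil$ and $q(n)=2^j-1$. Write $d=2^{-j}$ and $H=H_j$. Then $H\asymp n^{-1/(2s+1+\gamma)}$ and $d=o(H^s)$.

The probability that one of $U_1,\dots,U_n$ falls in the cell of $u$ is at most $Lnd^{1+\gamma}$. It tends to zero because $\theta(1+\gamma)>1$. Outside this event, $\Pi_j(u,U_i)=0$ for all $i$. By (14), we then have $\hat\mu(u)=\hat\mu_K$, where
$$K(v)=K_H(u,v)+\left[\tilde K_j(u,v)-K_H(u,v)\right]+r_j(u)r_j(v)\tilde K_j(v,u)+r_j(u)E_j(u,v).$$

We check that $K$ satisfies (12). The first term does. The second and third vanish unless $|v-u|\le CH$. On that interval, the supremum and the total variation of $f$ are $O(H^\gamma)$. Those of $(m-m(u))f$ are $O(H^{\gamma+1})$.

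- The second term is $O(d/H^2)$, since $G$ is Lipschitz and $u$, $u_j$ select the same sign in $K_H$. It adds $O(dH^{\gamma-1})$ to $D_K$ and $O(dH^\gamma)$ to $B_K$.
- The third term is $O(1/H)$ and has integral zero over each cell. Its integral against a function is thus at most $Cd/H$ times the variation of that function. It too adds $O(dH^{\gamma-1})$ and $O(dH^\gamma)$.
- The fourth term is uniformly smaller than any power of $H$.

The first three terms are $O(1/H)$, so $V_K=O(H^{\gamma-1})$. Since $d=o(H^s)$ and $s\ge1$, all of (12) holds. Thus $R_K=O(n^{-s/(2s+1+\gamma)})$ uniformly over the class, and Lemma 1(a) applies. ■

### B. HAMMERSTEIN SYSTEM

**Proof of Lemma 1.** Put $\tau=\sqrt{V_K/n}$. We have $\hat\mu_K-\mu(u)=\hat N/\hat D$, where
$$\hat N=\frac1n\sum_{i=1}^n(Y_{i+1}-\mu(u))K(U_i),\qquad\hat D=\frac1n\sum_{i=1}^nK(U_i).$$
Here $\mathrm E\hat N=\lambda_1B_K$, $\mathrm E\hat D=D_K$ and $\operatorname{var}\hat D\le\tau^2$.

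Fix $j\ge0$. The variables $m(U_{i-j})K(U_i)$ have second moments at most $L^2V_K$. Two of them are independent unless their indices differ by $0$ or $\pm j$. The variance of their average is therefore at most $3L^2\tau^2$. By Minkowski's inequality,
$$(\operatorname{var}\hat N)^{1/2}\le\Bigl(\sqrt3\,L\sum_j|\lambda_j|+|\mu(u)|+\sigma\Bigr)\tau\le C\tau .$$

(a) Chebyshev's inequality gives $\mathrm P\{|\hat D|<|D_K|/2\}\le4R_K^2$. Also $\mathrm E\hat N^2\le CR_K^2D_K^2$. Markov's inequality yields the claim.

(b) The average $\hat V=n^{-1}\sum_iK^2(U_i)$ has mean $V_K$ and variance at most $V_K\sup K^2/n\le c'V_K^2$. Hence $\mathrm P\{\hat V<V_K/2\}\le4c'$. Given all the inputs, $\hat N$ is Gaussian with variance $\sigma^2\hat V/n$. For every $b>0$, therefore,
$$\mathrm P\{|\hat N|<b\tau\}\le4c'+2b/\sigma .$$
Choose $c'$ and $b$ small and $M$ large. Then, with probability at least $\rho$,
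$$|\hat N|\ge b\tau,\qquad|\hat N-\lambda_1B_K|\le M\tau,\qquad|\hat D-D_K|\le M\tau .$$
On this event $|B_K|+\tau\le C|\hat N|$ and $|\hat D|\le|D_K|+M\tau$. These give $|\hat N/\hat D|\ge c\min(1,R_K)$. ■

**The minimax rate.** For completeness, we carry the known regression bound [3] over to the present system. Fix $u=1/2$ and $f(v)\propto|v-u|^\gamma$. Let $H=n^{-1/(2s+1+\gamma)}$ and compare
$$m_0=0\qquad\text{and}\qquad m_1(v)=cH^s\chi((v-u)/H).$$
Both belong to the class if $c$ is small. The two values of $\mu(u)$ differ by $c\lambda_1H^s+O(H^{s+1+\gamma})$.

Even if all inputs are observed, the Kullback–Leibler divergence between the two laws is at most
$$\frac n{2\sigma^2}\Bigl(\sum_j|\lambda_j|\Bigr)^2\mathrm Em_1^2(U_0)\le CnH^{2s+1+\gamma}=C .$$
Any test between two laws with divergence at most $C$ errs, under one of them, with probability at least $e^{-C}/4$, see [12, Theorem 2.2]. So no estimate attains a rate $o(H^s)$. ■
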